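\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Exact Duals of SOS-Convex Minimax Programs Need Cones of Unbounded Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Minimax programs with SOS-convex polynomial data have semidefinite duals without duality gaps, but the matrices in these duals grow with the data. We prove that no number of small constraints can take their place. For every $k$ we construct a SOS-convex polynomial whose epigraph cannot be described, even with auxiliary variables, by finitely many convex constraints of dimension at most $k$. The constraints may be arbitrary semialgebraic convex sets or, more generally, convex sets definable in an o-minimal structure. Consequently, second-order, exponential and power cones, together with matrix inequalities of any fixed size, do not provide exact duals for all SOS-convex programs. The semidefinite extension degree is also unbounded on smooth strictly convex bodies defined by a single SOS-convex inequality. The main step is the construction of weighted homogeneous SOS-convex polynomials having a dilation orbit that nearly touches a level set to arbitrarily high order.
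\end{abstract}


\section{Introduction}
\label{SEC1}

Let $p_1,\ldots,p_r$ and $g_1,\ldots,g_m$ be real polynomials on $\R^n$, and consider the program
\[
(P)\qquad \inf_{x\in\R^n}\Big\{\max_{1\le j\le r}p_j(x)\ :\ g_i(x)\le 0,\ i=1,\ldots,m\Big\}.
\]
Jeyakumar and Vicente-P\'erez \cite[Theorem 3.2]{JV} proved that, if $(P)$ is feasible and its data are SOS-convex, then its value is that of
\[
(D)\qquad \sup\Big\{\mu\ :\ \sum_j\delta_jp_j+\sum_i\lambda_ig_i-\mu\in\Sigma^2_d,\ \ \delta,\lambda\ge0,\ \sum_j\delta_j=1\Big\}.
\]
Here $d$ is an even bound for the degrees and $\Sigma^2_d$ is the cone of sums of squares of degree at most $d$. Thus $(D)$ is a semidefinite program (SDP) with one matrix of order $\binom{n+d/2}{n}$.

One large matrix inequality is much more expensive than many small ones, and later work has looked for exact duals over small cones. Exact second-order cone relaxations were obtained for SOCP-convex data by Chuong, Jeyakumar and Li \cite{CJL}, and for first-order SDSOS-convex data by Yang, Jiao and Lee \cite{YJL}. Dressler and Wang \cite{DW} study the related notion of SONC-convexity. These are special classes of polynomials, but two theorems of Scheiderer suggest that small cones might always be enough. Every closed convex semialgebraic subset of the plane is second-order cone representable \cite{SchPlane}. In any dimension, so is every compact convex semialgebraic set whose boundary is Nash-smooth and has strictly positive curvature \cite{SchSmooth}.

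In the other direction, Fawzi \cite{Fawzi} showed that the cone of positive semidefinite $3\times3$ matrices is not second-order cone representable. Averkov \cite{Averkov} showed that the whole cone $\Sigma^2_d$ needs blocks of the full order, and Saunderson \cite{Saunderson} extended these obstructions to products of cones without long chains of faces. All three arguments use neighborliness: there must be supporting hyperplanes that touch the set at several prescribed points. They give no information on a strictly convex set. In particular they do not settle the matter for $(D)$, which uses only a thin slice of $\Sigma^2_d$.

This leaves the question of whether \emph{some fixed finite list of cones suffices to represent, and to dualize without gap, all SOS-convex minimax programs}. We answer it in the negative for all semialgebraic cones, and more generally for all cones definable in an o-minimal structure. Our contributions are as follows.
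\smallskip

I. We give a criterion, in terms of complex zeros, under which a convex set can be approximated by sublevel sets of weighted homogeneous SOS-convex polynomials (Theorem \ref{cut}). Using it, we construct such sublevel sets, together with valid linear inequalities, for which the slack along a dilation orbit is arbitrarily close to $(t-1)^{2k}$ (Theorem \ref{integrate} and Corollary \ref{contact}).
\smallskip

II. For each $k$ we obtain a SOS-convex polynomial $f\ge0$ whose epigraph has no representation by convex constraints of dimension $k$, however many constraints and auxiliary variables are used (Theorem \ref{main}). The same holds for the conjugate $f^*$, and for every convex function that lies between $f$ and a prescribed multiple of $f$.
\smallskip

III. We deduce that every dual built from such constraints, and depending affinely on the linear part of the objective, has a duality gap for some linear perturbation of $f$ (Theorem \ref{gap}). We also deduce that, if the curvature hypothesis is removed from the theorem of \cite{SchSmooth}, then no absolute bound on the block size remains (Corollary \ref{blocks}).
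\smallskip

Section \ref{SEC2} contains the approximation criterion and Section \ref{SEC3} the construction. Section \ref{SEC4} proves the lower bound, and Section \ref{SEC5} applies it to duality and to smooth convex bodies. The Appendix proves the sum of squares statement that turns our convex polynomials into SOS-convex ones.


\section{Approximation of Convex Sets by Weighted SOS-convex Forms}
\label{SEC2}

A symmetric polynomial matrix is a \emph{SOS-matrix} if it equals $V^TV$ for a polynomial matrix $V$. A polynomial is \emph{SOS-convex} if its Hessian is a SOS-matrix. We use the following known fact.

\begin{lemma}[{\cite[Lemma 8]{HN}, \cite[Corollary 2.3]{JV}}]
\label{sos}
A SOS-convex polynomial that is nonnegative on $\R^n$ is a sum of squares.
\end{lemma}

Since
\begin{equation}
\label{powerhess}
\nabla^2(Q^N)=NQ^{N-1}\nabla^2Q+N(N-1)Q^{N-2}\nabla Q\,\nabla Q^T,
\end{equation}
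all powers of a nonnegative SOS-convex polynomial $Q$ are SOS-convex.

Give the variables $v=(v_0,\ldots,v_n)$ positive integer weights $\omega_0,\ldots,\omega_n$, and put
\[
\tau\circ v:=(\tau^{\omega_0}v_0,\ldots,\tau^{\omega_n}v_n),\qquad \tau\in\C.
\]
A \emph{weighted form of degree $M$} is a real polynomial $Q$ with $Q(\tau\circ v)=\tau^MQ(v)$. We call it \emph{positive} if $M>0$ and $Q(v)>0$ for all real $v\ne0$. In that case every $M/\omega_j$ is an even integer. A \emph{gauge} is a continuous function $\gamma$, positive off the origin, with $\gamma(\tau\circ v)=|\tau|\gamma(v)$ for real $\tau$.

\begin{definition}
A set $K=\{\gamma\le1\}$ is \emph{admissible} if its gauge $\gamma$ is a locally uniform limit of gauges $Q^{1/M}$, where $Q$ is a positive SOS-convex weighted form and $M$ is its degree.
\end{definition}

An admissible set is compact, and it is mapped into itself by $v\mapsto\tau\circ v$ for $-1\le\tau\le1$. Admissibility is preserved when gauges converge locally uniformly to a gauge, and when all weights are multiplied by the same positive integer. If admissible constraints are imposed on several groups of variables that together cover all the variables, then the resulting set is admissible: add high powers of the approximating forms. In particular the cube $[-1,1]^{n+1}$ is admissible.

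When all weights are equal, every symmetric convex body is admissible, because sums of even powers of linear forms are available. With unequal weights there are real restrictions. For the weights $(1,2)$, for instance, an admissible set that contains $(0,1)$ must contain $(0,-1)$. We shall replace powers of linear forms by power sums of roots, as in Bernoulli's method for finding the dominant root of a polynomial.

For the rest of this section assume that $\omega_0=1$. Let $\kappa$ be a common multiple of the weights. We call a weighted form of degree $2\kappa$ \emph{regular} if it can be written as
\begin{equation}
\label{regular}
Q=Q_0+\beta\sum_{j=0}^n\big(v_0^{2\omega_j}+v_j^2\big)^{\kappa/\omega_j},
\end{equation}
with $\beta>0$ and $Q_0$ nonnegative and SOS-convex. Applying \eqref{powerhess} to each summand, we find $c>0$ such that
\begin{equation}
\label{lowerhess}
\nabla^2Q-cU^2\ \text{ is a SOS-matrix},\qquad U:=\diag\big(v_0^{\kappa-\omega_j}\big)_{j=0}^n .
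\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}
\label{powers}
Let $Q$ be regular of degree $2\kappa$, let $N\ge2$, and let $P=Q^N+v_0^{2\kappa+4}S$ be a positive weighted form of degree $2\kappa N$, where $S$ is a polynomial. If $\nabla^2P\succ0$ wherever $v_0\neq0$, then all sufficiently large odd powers of $P$ are SOS-convex.
\end{lemma}

For a set $K$ we write $\widehat K:=\{\tau\circ v: v\in K,\ \tau\in\C,\ |\tau|\le1\}$.

\begin{theorem}[Admissible cuts]
\label{cut}
Let $K$ be admissible and $\omega_0=1$. Let $\Phi=p/q$ be a real rational function such that $q$ has no zero on $\widehat K$, $\Phi(0)>0$, and $\nabla^2\Phi\preceq0$ on $K$. Put
\[
K':=\{v\in K:\ \Phi(\tau\circ v)\ne0\ \text{ for all } \tau\in\C \text{ with } |\tau|<1\}.
\]
Suppose that, for each $v\in K'$, the function $\tau\mapsto\Phi(\tau\circ v)$ has at most one zero on the unit circle, counted with multiplicity, and has none if $v_0=0$. Then $K'$ is admissible, and $\Phi\ge0$ on $K'$.
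\end{theorem}

\begin{proof}
The last assertion follows by letting $\tau$ run from $0$ to $1$.

Fix a large integer $D$. We call the roots of the polynomial $\zeta\mapsto\zeta^Dp(\zeta^{-1}\circ v)$ the \emph{roots at $v$}, and denote their largest modulus by $r_p(v)$. The leading coefficient is $p(0)\ne0$, so the roots depend continuously on $p$ and $v$. The roots at $\tau\circ v$ are $\tau$ times the roots at $v$. If $\gamma$ is the gauge of $K$, then $K'$ has the gauge
\begin{equation}
\label{newgauge}
\gamma'=\max\{\gamma,r_p\}.
\end{equation}

We first perturb the data. Replace $\Phi$ by $\Phi-\alpha\sum_jv_j^2$, with $\alpha>0$. Replace $\gamma$ by a nearby gauge $Q^{1/2\kappa}$ with $Q$ regular; such a $Q$ is obtained from \eqref{regular} by taking for $Q_0$ a power of an approximating form, and $\beta$ small. The hypothesis on zeros survives all sufficiently small perturbations of this kind. Otherwise, by compactness and continuity of the roots, some point of the original $K'$ would have two roots of modulus one, or would have one such root and $v_0=0$. The conditions on $q$ and $\Phi(0)$ also survive. Moreover, for fixed $\alpha$, the new Hessian of $\Phi$ is negative definite on $\{Q\le1\}$ once $Q^{1/2\kappa}$ is close enough to $\gamma$. Since \eqref{newgauge} changes arbitrarily little, we may assume that
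\[
K=\{Q\le1\}\ \text{ with $Q$ regular},\qquad \nabla^2\Phi\prec0\ \text{ on }K.
\]

Let $S_m(v)$ be the sum of the $m$-th powers of the roots at $v$. By Newton's identities it is a weighted form of degree $m$. For large $N$ put
\[
P_N:=Q^N+v_0^{2\kappa+4}S_m,\qquad m:=2\kappa N-2\kappa-4 .
\]
We claim that each point $\bar v$ with $\gamma'(\bar v)=1$ has a neighborhood on which, for all large $N$,
\begin{equation}
\label{claim}
P_N>0,\qquad \nabla^2P_N\succ0\ \text{ where } v_0\ne0,
\end{equation}
and on which $P_N^{1/(2\kappa N)}\to\gamma'$ uniformly.
\smallskip

\emph{Case 1: $r_p(\bar v)<1$.} Then $Q(\bar v)=1$. Choose $\vartheta<\vartheta'<1$ such that all roots have modulus at most $\vartheta$ on a complex neighborhood of $\bar v$, and $Q^{1/2\kappa}\ge\vartheta'$ on a smaller real neighborhood. By Cauchy's estimates, $S_m$ and its first two derivatives are $O(\vartheta^m)$ there. Hence
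\[
\big\|\nabla^2(v_0^{2\kappa+4}S_m)\big\|=O\big(\vartheta^{2\kappa N}v_0^{2\kappa}\big).
\]
On the other hand, \eqref{powerhess} and \eqref{lowerhess} give $\nabla^2(Q^N)\succeq c'(\vartheta')^{2\kappa N}v_0^{2\kappa}I$, with $c'>0$ independent of $N$. Also $P_N/Q^N\to1$ uniformly. The claim follows in this case.
\smallskip

\emph{Case 2: $r_p(\bar v)=1$.} Then $\bar v_0\ne0$, and exactly one root at $\bar v$ has modulus one. This root is simple and, being unique, real. As $P_N$ is invariant under $v\mapsto(-1)\circ v$, we may assume that the root is $1$. It extends to an analytic function $\zeta(v)$ that is real for real $v$. On a small neighborhood, $S_m-\zeta^m$ and its first two derivatives are $O(\vartheta^m)$, for some $\vartheta<\inf\zeta$.

Let $\varphi:=\log\zeta$ and $\psi:=(2\kappa+4)\log|v_0|$. The function $\tau\mapsto\Phi(\tau\circ\bar v)$ is positive on $[0,1)$ and has a simple zero at $1$, whereas $\varphi(\tau\circ\bar v)=\log\tau$. Since $\Phi$ vanishes on $\{\varphi=0\}$, we have $\Phi=-u\varphi$ near $\bar v$, with $u$ smooth and positive. Thus $\nabla^2\varphi(\bar v)$ is positive definite on $\nabla\varphi(\bar v)^\perp$. It follows that $\nabla^2\varphi+C\nabla\varphi\nabla\varphi^T\succeq c'I$ near $\bar v$, for some $C,c'>0$. For $F:=v_0^{2\kappa+4}\zeta^m=e^{m\varphi+\psi}$ and large $m$ we obtain
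\begin{align*}
F^{-1}\nabla^2F&=m\nabla^2\varphi+\nabla^2\psi+(m\nabla\varphi+\nabla\psi)(m\nabla\varphi+\nabla\psi)^T\\
&\succeq m\Big(\nabla^2\varphi+\frac m2\nabla\varphi\nabla\varphi^T\Big)+\nabla^2\psi-\nabla\psi\nabla\psi^T\ \succeq\ I .
\end{align*}
The difference $P_N-Q^N-F$ and its Hessian are $o(F)$, uniformly, and $Q^N$ is convex. The claim follows in this case too.
\smallskip

The set $\{\gamma'=1\}$ is compact. By homogeneity, \eqref{claim} holds off the origin for all large $N$, and $P_N^{1/(2\kappa N)}\to\gamma'$ locally uniformly. By Lemma \ref{powers}, a power of $P_N$ is SOS-convex, and it defines the same gauge as $P_N$. So $K'$ is admissible.
\end{proof}


\section{SOS-convex Forms with Contact of High Order}
\label{SEC3}

We write $\one$ for the vector of ones, in any dimension.

\begin{definition}
A \emph{profile} is a function
\[
\ell(t)=L(e^{-at}\circ\one),\qquad 0\le t\le2,
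\]
where $a>0$ is rational and $L$ is an affine function that is nonnegative on $\{P\le1\}$, for some positive SOS-convex weighted form $P$ with $P(\one)<1$. The number of variables and the weights are arbitrary. We denote by $\mathcal L$ the closure of the set of profiles in $C[0,2]$.
\end{definition}

We shall prove that $\mathcal L$ is closed under double integration. The following picture explains the formulas, although it is not used in the proofs. A point in the convex hull of an orbit has coordinates $\mathbb Ee^{-wX}$, for a random variable $X\ge0$. By Taylor's formula,
\[
w\mapsto\frac{2\,(\mathbb Ee^{-wX}-e^{-w\mathbb EX})}{w^2\operatorname{Var}X}
\]
is again the Laplace transform of a probability measure. Requiring it to lie in $\{P\le1\}$ is a convex constraint, and this constraint implies Jensen's inequality $\mathbb E\phi(X)\ge\phi(\mathbb EX)$ for the functions $\phi$ with $\phi''=\ell$. To apply Theorem \ref{cut}, we need a concave substitute for $\operatorname{Var}X$ that stays away from zero under \emph{complex} dilations. We get one by averaging over many dyadic weights.

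Give $y=(y_0,\ldots,y_{n+1})$ the weights $\omega_j=2^j$, and put
\[
A_j:=y_{j+1}-y_j^2\quad(0\le j\le n),\qquad R_n:=1-2y_0+y_1+\frac16\sum_{j=1}^n4^{-j}A_j .
\]
The polynomial $R_n$ is concave, and
\begin{equation}
\label{Rb}
\frac{R_n(\tau\circ y)}{\tau}=\frac1\tau-2y_0+b(\tau),\qquad b(\tau):=y_1\tau+\frac16\sum_{j=1}^n4^{-j}A_j\tau^{2^{j+1}-1}.
\end{equation}
Define
\begin{align*}
\Delta_n&:=\{y:\ 2|y_j|-1\le y_{j+1}\le1,\ \ 0\le j\le n\}\subset[-1,1]^{n+2},\\
Y_n&:=\{y\in\Delta_n:\ R_n(\tau\circ y)\neq0\ \text{ for }|\tau|<1\}.
\end{align*}

\begin{lemma}
\label{dyadic}
The set $Y_n$ is admissible, it contains $\one$, and $R_n\ge0$ on it. For $y\in\Delta_n$, the numbers $d_j:=1-|y_j|$ satisfy
\begin{equation}
\label{dj}
d_{j+1}\le2d_j,\qquad A_j\ge-d_j^2,\qquad \sum_{j=1}^n2^{-j}|A_j|\le3d_1,
\end{equation}
and $|b'(\tau)|\le1$ for $|\tau|\le1$.
\end{lemma}

\begin{proof}
The first two inequalities in \eqref{dj} follow from $y_{j+1}\ge1-2d_j$. We also have $A_j\le1-d_{j+1}-(1-d_j)^2\le2d_j-d_{j+1}$, and therefore
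\[
|A_j|\le(2d_j-d_{j+1})+d_j^2 .
\]
The sum $\sum_{j=1}^n2^{-j}(2d_j-d_{j+1})$ telescopes and is at most $d_1$. Splitting the next sum into two geometric series gives
\[
\sum_{j=1}^n2^{-j}d_j^2\le\sum_{j\ge1}2^{-j}\min\{1,2^{j-1}d_1\}^2\le2d_1 .
\]
This proves \eqref{dj}. Hence $|b'(\tau)|\le|y_1|+\frac13\sum_{j=1}^n2^{-j}|A_j|\le1$ on the closed unit disc.

Let $\alpha>0$. Whenever $|b'|\le1$ on the closed unit disc, the function $\Psi(\tau):=(1+\alpha)/\tau-2y_0+b(\tau)$ satisfies
\[
|\Psi(\tau)-\Psi(\tau')|\ge\alpha|\tau-\tau'|,\qquad 0<|\tau|,|\tau'|\le1 .
\]
So $R_n(\tau\circ y)+\alpha=\tau\Psi(\tau)$ has at most one zero in the closed disc, counted with multiplicity. It has none if $y_0=0$, since $|b|\le1$.

For $n=0$ the bound $|b'|\le1$ holds on the whole square $[-1,1]^2$. Apply Theorem \ref{cut} to the square and to $R_0+\alpha$, and let $\alpha\to0$ in \eqref{newgauge}. We find that the set of $(y_0,y_1)$ for which both roots of $\zeta^2-2y_0\zeta+y_1$ lie in the closed unit disc is admissible. This set is the triangle $\Delta_0$. Imposing it on each pair $(y_j,y_{j+1})$ shows that $\Delta_n$ is admissible.

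Now apply Theorem \ref{cut} to $\Delta_n$ and $R_n+\alpha$, and again let $\alpha\to0$. This shows that $Y_n$ is admissible. Finally, $R_n(\tau\circ\one)=(1-\tau)^2$, and $R_n\ge0$ on $Y_n$ because $R_n(0)=1$.
\end{proof}

Let $a=a_n$ satisfy $0<a\le4^{-n}$. Put $w_j:=2^ja$ and $T_sy:=e^{-as}\circ y$. Our substitutes for the mean and the variance are
\[
\xi(y):=\frac{1-y_0}{a},\qquad \nu(y):=\frac{6R_n(y)}{na^2}.
\]
Both are nonnegative on $Y_n$.

\begin{lemma}
\label{variance}
\begin{enumerate}[\rm(i)]
\item Fix $c,C>0$. The following holds for all sufficiently large $n$. Let $y\in Y_n$, $\eta\ge n^{-1/4}$, and let $\theta$ be real with $|a\theta|\le\pi/2$. If the number $H:=c+\nu(T_{i\theta}y)+\eta\,\xi(T_{i\theta}y)$ satisfies $|H|\le C$, then
\[
|\theta|\le\frac{\pi C}{2\eta},\qquad \re H\ge\frac c2+\nu(y)+\frac\eta4\,\xi(y).
\]
\item Let $n\to\infty$, and let $y\in Y_n$ vary so that $\xi(y)$ and $\nu(y)$ stay bounded. Then, locally uniformly in $s\in\C$,
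\[
\xi(T_sy)-\xi(y)\to s,\qquad \nu(T_sy)-\nu(y)\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By conjugation we may assume $\theta\ge0$. Let $\tau=e^{-ia\theta}$. Since $|b'|\le1$, we have $|\im b(\tau)|=|b(\tau)-b(\bar\tau)|/2\le\sin a\theta$. So \eqref{Rb} gives $\im(\nu(T_{i\theta}y)/\tau)\ge0$. Also $\im(c/\tau)\ge0$ and $\im(\xi(T_{i\theta}y)/\tau)=\sin(a\theta)/a$. Hence
\[
|H|\ge\im(H/\tau)\ge2\eta\theta/\pi ,
\]
which is the first assertion. In particular $\theta^2=O(\sqrt n)$.

By \eqref{dj}, $\sum_{j=1}^n|A_j|\le6\cdot2^nd_0\le6\cdot2^{-n}\xi(y)$. Using $1-\cos x\le x^2/2$ in each homogeneous term of $R_n$, we get
\[
\re\nu(T_{i\theta}y)\ \ge\ \nu(y)-\frac{6\theta^2}{n}\Big(3+\frac13\sum_{j=1}^n|A_j|\Big)\ \ge\ \nu(y)-\frac{6\theta^2}{n}\big(3+2^{1-n}\xi(y)\big).
\]
For large $n$ the subtracted term is at most $c/2+\eta\,\xi(y)/4$. Finally, $\re\xi(T_{i\theta}y)=(1-y_0\cos a\theta)/a\ge\xi(y)/2$. The second assertion follows.

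(ii) The first limit follows from $\xi(T_sy)=(1-e^{-as})/a+e^{-as}\xi(y)$. For the second, write
\[
\nu=\frac6n\,\xi^2+\sum_{j=0}^n\nu_j,\qquad \nu_0:=\frac{6A_0}{nw_0^2},\qquad \nu_j:=\frac{A_j}{nw_j^2}\quad(j\ge1).
\]
By \eqref{dj}, $A_j\ge-w_j^2\xi(y)^2$. So the negative parts of the $\nu_j(y)$ have a bounded sum. As $\nu(y)$ is bounded, so is $\sum_j|\nu_j(y)|$. Now use $\nu_j(T_sy)=e^{-2w_js}\nu_j(y)$ and $w_j\le2^{-n}$, and note that the term $6\xi^2/n$ tends to zero at both points.
\end{proof}

\begin{theorem}[Double integration of profiles]
\label{integrate}
If $\ell\in\mathcal L$, then the function $t\mapsto\int_1^t(t-r)\ell(r)\,dr$ belongs to $\mathcal L$.
\end{theorem}

\begin{proof}
It is enough to treat a profile $\ell$. So we are given positive rationals $W_1,\ldots,W_m$, the flow $T_sz=(e^{-W_is}z_i)_i$ on $\R^m$, a convex polynomial $P\ge0$ and a number $M>0$ with
\[
P(T_sz)=e^{-Ms}P(z),\qquad P(\one)<1,
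\]
and an affine function $L(z)=L_0+\sum_iL_iz_i$ that is nonnegative on $\{P\le1\}$. Here $\ell(t)=L(T_t\one)$. By Lagrange duality there is $\lambda\ge0$ such that
\begin{equation}
\label{lagr}
L\ge\lambda(1-P)\quad\text{on }\R^m .
\end{equation}

\emph{Step 1: the cut.} Fix $c,\varepsilon>0$ and let $n$ be large. Let $q_0$ be a common denominator of the $W_i$, and put $a:=4^{-n}/q_0$. Then $W_i/w_j$ is an even integer for $0\le j\le n$. Give $z_i$ the weight $W_i/a$, so that $T_sv=e^{-as}\circ v$ for $v=(y,z)$. The set $K:=Y_n\times[-1,1]^m$ is admissible. Define
\[
h:=c+\nu+n^{-1/4}\xi,\qquad g_i:=\frac{2}{W_i^2}\Big(z_i-\frac1n\sum_{j=1}^ny_j^{W_i/w_j}\Big),
\]
\[
\Phi:=\varepsilon\xi+h-h\,P(g/h).
\]
Note that $g(T_sv)=T_sg(v)$, that $h\ge c$ on $K$, and that $\Phi(0)>0$.

Since $K$ is invariant under dilation by $[-1,1]$, each point of $\widehat K$ has the form $T_{i\theta}v$ with $v\in K$ and $|a\theta|\le\pi/2$. Lemma \ref{variance}(i), with $C=c$, shows that $|h|\ge c/2$ on $\widehat K$ for large $n$. So the denominator of $\Phi$, which is a power of $h$, has no zero there. Moreover $|g_i|\le4/W_i^2$ on $\widehat K$. As $P(0)=0$, the expression $hP(g/h)$ is a polynomial in $g$ and $1/h$. Hence
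\begin{equation}
\label{C1}
|h\,P(g/h)|\le C_1\quad\text{on }\widehat K,
\end{equation}
with $C_1$ independent of $n$.
\smallskip

\emph{Step 2: concavity.} The only nonzero second derivatives of the map $(h,g)$ are
\begin{equation}
\label{second}
\frac{\partial^2(h,g)}{\partial y_j^2}=-\frac{2}{nw_j^2}\big(1,u_j(y_j)\big),\qquad u_j(x):=\Big(\big(1-\tfrac{w_j}{W_i}\big)x^{W_i/w_j-2}\Big)_{i=1}^m,
\end{equation}
for $1\le j\le n$. As $n\to\infty$, the distance from $u_j(x)$ to $(|x|^{W_i/w_j})_i$ tends to zero, uniformly in $j$ and in $x\in[-1,1]$. The latter point is $0$, or is $T_t\one$ with $t\ge0$. As $P(\one)<1$, we get for large $n$
\begin{equation}
\label{inside}
P(u_j(x))\le1,\qquad 1\le j\le n,\quad |x|\le1 .
\end{equation}
The function $(h,g)\mapsto h-hP(g/h)$ is concave for $h>0$. With $Z=g/h$, its derivative in a direction $(1,u)$ is
\[
1-P(Z)-\nabla P(Z)^T(u-Z)\ \ge\ 1-P(u).
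\]
The chain rule, \eqref{second} and \eqref{inside} now give $\nabla^2\Phi\preceq0$ on $K$.
\smallskip

\emph{Step 3: zeros.} We show that the remaining hypothesis of Theorem \ref{cut} holds for large $n$. Let $v=(y,z)\in K'$, and suppose that $\Phi(\tau\circ v)=0$ with $|\tau|=1$. After replacing $v$ by $(-1)\circ v$ if necessary, we have $\tau=e^{-ia\theta}$ with $|a\theta|\le\pi/2$. By \eqref{C1}, $|h+\varepsilon\xi|\le C_1$ at $T_{i\theta}v$. Lemma \ref{variance}(i), with $\eta=\varepsilon+n^{-1/4}$, shows that $\theta$, $\xi(y)$ and $\nu(y)$ are bounded independently of $n$.

In particular $y_0=1-O(a)\ne0$. The same argument applies to any other zero on the unit circle. A zero with negative real part would give $-y_0=1-O(a)$, which is impossible. So all zeros on the circle have the form $e^{-ia\theta}$ with $\theta$ bounded.

Suppose that, for infinitely many $n$, there are two such zeros, counted with multiplicity. Pass to a subsequence along which $\xi(y)$, $h(y)$ and $g(v)$ converge, to $\bar\xi\ge0$, $\bar h\ge c$ and $\bar g$. By Lemma \ref{variance}(ii), $h(T_sy)\to\bar h$ locally uniformly in $s\in\C$. Therefore, locally uniformly,
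\[
\Phi(T_sv)\ \longrightarrow\ A+\varepsilon s-Be^{-Ms},\qquad A:=\bar h+\varepsilon\bar\xi,\quad B:=\bar hP(\bar g/\bar h).
\]
Here $0\le B\le A$, because $\Phi(v)\ge0$ for $v\in K'$. A zero $s=i\theta$ of the limit satisfies $A^2+\varepsilon^2\theta^2=B^2$, so $\theta=0$. The derivative of the limit at $0$ is $\varepsilon+MB>0$. So the limit has at most one zero on the imaginary axis, counted with multiplicity. This contradicts Hurwitz's theorem.

Thus $K'$ is admissible for large $n$, and $\Phi\ge0$ on $K'$. At the points $\tau\circ\one$ we have $g=0$ and $\nu=6\xi^2/n$, so that
\[
\Phi=c+(\varepsilon+n^{-1/4})\xi+6\xi^2/n,\qquad \xi=(1-\tau)/a .
\]
A quadratic with positive coefficients has no zero with $\re\xi\ge0$. Hence $\one\in K'$.
\smallskip

\emph{Step 4: the new profile.} By \eqref{lagr}, the polynomial
\[
E:=hL(g/h)+\lambda\varepsilon\xi=L_0h+\sum_iL_ig_i+\lambda\varepsilon\xi
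\]
satisfies $E\ge\lambda\Phi\ge0$ on $K'$. Put
\[
L':=E+\frac1n\sum_{j=1}^n\frac{2}{w_j^2}\int_{e^{-w_j}}^{y_j}(y_j-x)\,L(u_j(x))\,dx .
\]
By \eqref{second}, $L'$ is affine. By \eqref{inside}, $L(u_j(x))\ge0$ for $|x|\le1$, so each integral is nonnegative on $K$. Hence $L'\ge0$ on $K'$.

Since $K'$ is admissible and contains $\one$, each neighborhood of $K'$ contains a set $\{P'\le1\}$, where $P'$ is a positive SOS-convex weighted form with $P'(\one)<1$. So $t\mapsto L'(T_t\one)+\alpha$ is a profile for every $\alpha>0$, and $t\mapsto L'(T_t\one)$ lies in $\mathcal L$.

Let $n\to\infty$. At $T_t\one$ we have $g=0$, $\xi\to t$ and $h\to c$. Substituting $x=e^{-w_jr}$ in the integrals, we find that
\[
L'(T_t\one)\ \longrightarrow\ L_0c+\lambda\varepsilon t+2\int_1^t(t-r)\ell(r)\,dr
\]
uniformly on $[0,2]$. It remains to let $c,\varepsilon\to0$, and to note that $\mathcal L$ is closed under multiplication by positive scalars.
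\end{proof}

\begin{corollary}
\label{contact}
For every $k\ge1$, the function $(t-1)^{2k}$ belongs to $\mathcal L$.
\end{corollary}

\begin{proof}
The constant $1$ is a profile: take $P(z)=z^2/2$ and $L=1$. Apply Theorem \ref{integrate} $k$ times and rescale.
\end{proof}


\section{Representations by Constraints of Bounded Dimension}
\label{SEC4}

Fix an o-minimal expansion of the real field \cite{vdD}, and call a set or a function \emph{tame} if it is definable in it. One may take ``tame'' to mean ``semialgebraic''. By Wilkie's theorem \cite{Wilkie}, one may also choose the structure so that the exponential cone and all power cones are tame. We use three standard facts from \cite[Chapters 3 and 6]{vdD}. A tame subset of $\R$ is a finite union of points and intervals. A tame function of one variable is continuous and monotone on each of finitely many intervals that cover its domain up to finitely many points. A tame family of nonempty sets has a tame selection.

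\begin{definition}
A set $C\subset\R^n$ has a \emph{representation of width $k$} if
\begin{equation}
\label{rep}
C=\{x\in\R^n:\ \exists\,y\in\R^p,\ \ \mathcal A_i(x,y)\in K_i,\ \ i=1,\ldots,N\}
\end{equation}
for some $p$ and $N$, affine maps $\mathcal A_i:\R^{n+p}\to\R^k$, and tame convex sets $K_i\subset\R^k$.
\end{definition}

No bound is placed on $p$ or $N$, and the $K_i$ need not be closed or be cones. Linear equations and inequalities have width $1$. The exponential cone, the three-dimensional power cones and the second-order cones of all dimensions have representations of width $3$. A linear matrix inequality of order $b$ has width $b(b+1)/2$.

Let $\mathcal E_k$ be the set of real functions on $\R$ that satisfy an equation $\prod_{i=1}^k(\frac{d}{dt}-\alpha_i)\varphi=0$ with \emph{real} $\alpha_1,\ldots,\alpha_k$. It is invariant under differentiation, under reflection and under multiplication by real exponentials. The first part of the next proof is a crude form of the Bernstein inequality for exponential sums, due to Borwein and Erd\'elyi \cite{BE} in its sharp form.

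\begin{lemma}
\label{expsum}
The function $(t-1)^{2k}$ is not a uniform limit on $[0,2]$ of finite sums of nonnegative members of $\mathcal E_k$.
\end{lemma}

\begin{proof}
Let $\varphi\in\mathcal E_k$. For each $\eta>0$, $\varphi$ is annihilated by $\prod_i(S_\eta-e^{\alpha_i\eta})$, where $S_\eta$ is the shift by $\eta$. Solving this recurrence for the term with the largest coefficient gives
\[
|\varphi(t)|\le\sum_{0<|j|\le k}|\varphi(t+j\eta)| .
\]
Averaging over small $\eta$, we get $\sup_{I'}|\varphi|\le C\int_I|\varphi|$ whenever $I'$ is a compact interval in the interior of an interval $I$. Here $C$ depends only on $k$, $I$ and $I'$. By Rolle's theorem, $\varphi'$ vanishes identically or has at most $k-1$ real zeros. So $\int_{I'}|\varphi'|\le2k\sup_{I'}|\varphi|$. Iterating these two estimates, and writing $\|\varphi\|:=\int_0^2|\varphi|$, we obtain
\begin{equation}
\label{bern}
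\sup_{I'}|\varphi^{(j)}|\le C(k,j,I')\,\|\varphi\|\qquad\text{for each compact interval } I'\subset(0,2).
\end{equation}

Put $\epsilon:=4^{-k-1}$. We claim that there is a constant $C$ such that, on $\mathcal E_k$,
\begin{equation}
\label{jet}
|\varphi(3/2)|\le\epsilon\|\varphi\|+C\sum_{j<k}|\varphi^{(j)}(1)| .
\end{equation}
Otherwise there is a sequence with $\|\varphi\|=1$ and $|\varphi(3/2)|>\epsilon$ whose derivatives at $1$ of order less than $k$ tend to zero. By \eqref{bern}, a subsequence converges with all derivatives, locally uniformly on $(0,2)$. Normalize the coefficient vectors of the differential equations to have length one, and pass to a further subsequence. The limit then satisfies a nontrivial linear equation of order at most $k$ with constant coefficients and zero initial data. So it vanishes, which is a contradiction.

Taylor's formula, \eqref{bern} and interpolation at the points $1+j\eta$ give, for $0<\eta\le1/(2k)$,
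\[
\sum_{j<k}|\varphi^{(j)}(1)|\le C'\eta^{1-k}\Big(\sum_{j<k}|\varphi(1+j\eta)|+\eta^k\|\varphi\|\Big).
\]
Together with \eqref{jet}, this shows that every nonnegative $\varphi\in\mathcal E_k$ satisfies
\[
\varphi(3/2)\le(\epsilon+C''\eta)\int_0^2\varphi+C''\eta^{1-k}\sum_{j<k}\varphi(1+j\eta),
\]
where $C''$ depends only on $k$. This inequality is linear in $\varphi$, so it passes to sums and to uniform limits. For $(t-1)^{2k}$, letting $\eta\to0$ would give $4^{-k}\le2\epsilon$, which is false.
\end{proof}

The next lemma starts from the factorization of slack functions, as in Gouveia, Parrilo and Thomas \cite{GPT}, and then takes a scaling limit. Passing to leading terms is also a basic step in the obstructions to semidefinite representability in \cite{SchShadows,BKT}.

\begin{lemma}
\label{factor}
Let $C$ have a representation of width $k$. Let $x(t)\in C$, for $0<t<t_0$, and let $\Lambda_s$, for $s>0$, be affine functions that are nonnegative on $C$. Assume that both families are semialgebraic and that
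\[
\Lambda_s(x(t))=s^MF(t/s)
\]
for an integer $M$ and a function $F$ on $(0,\infty)$. Then, for each $a>0$, the function $r\mapsto F(e^{-ar})$ is a finite sum of nonnegative members of $\mathcal E_{k+1}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of pairs $(x,y)$ that satisfy the constraints in \eqref{rep}, and let $H$ be its affine hull. The convex sets $S_i:=H\cap\mathcal A_i^{-1}(K_i)$ have intersection $S$, so they have a common interior point in $H$. By \cite[Corollary 16.4.1]{Rock}, an affine function on $H$ that is nonnegative on $S$ is a sum of affine functions that are nonnegative on $S_1,\ldots,S_N$, respectively. The $i$-th of these is bounded below on a fibre of $\mathcal A_i|_H$. It is therefore constant on all the fibres, and factors through $\mathcal A_i$.

Thus $\Lambda_s=\sum_iL_{i,s}\circ\mathcal A_i$ on $H$, where $L_{i,s}$ is affine on $\R^k$ and nonnegative on $\mathcal A_i(S)$. We select the $L_{i,s}$, and also points $\sigma(t)\in S$ above $x(t)$, tamely. Then
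\[
s^MF(t/s)=\sum_{i=1}^NF_i(t,s),\qquad F_i(t,s):=L_{i,s}\big(\mathcal A_i(\sigma(t))\big)\ge0 .
\]
Each kernel $F_i$ is tame and has rank at most $k+1$.

For fixed $t,s>0$, the function $\epsilon\mapsto\epsilon^{-M}F_i(\epsilon t,\epsilon s)$ is tame and takes values in $[0,s^MF(t/s)]$. So it has a limit $G_i(t,s)$ as $\epsilon\downarrow0$. The kernels $G_i$ are tame, nonnegative and homogeneous of degree $M$, and their sum is $s^MF(t/s)$. They have rank at most $k+1$, since the vanishing of minors is preserved in the limit.

Put $\varphi_i(r):=G_i(e^{-ar},1)$, so that $F(e^{-ar})=\sum_i\varphi_i(r)$. By homogeneity,
\[
\varphi_i(r+r')=e^{-aMr'}G_i(e^{-ar},e^{ar'}).
\]
So the translates of $\varphi_i$ span a space $V_i$ of dimension at most $k+1$, whose members are tame functions of $e^{-ar}$. The set of points at which some member of $V_i$ is discontinuous is finite and invariant under translation, hence empty. A finite-dimensional translation invariant space of continuous functions is the solution space of a linear differential equation with constant coefficients, of order equal to its dimension. A nonreal characteristic root would put a function $e^{\alpha r}\cos\beta r$, with $\beta\neq0$, in $V_i$. This is impossible, as that function has infinitely many isolated zeros. Hence $\varphi_i\in\mathcal E_{k+1}$.
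\end{proof}

We can now prove the main result. As usual, $f^*(b):=\sup_x\{b^Tx-f(x)\}$.

\begin{theorem}[Unbounded width of SOS-convex polynomials]
\label{main}
For every integer $k\ge1$ and every $\rho\ge1$ there is a positive SOS-convex weighted form $f$, on some $\R^n$, such that none of the following sets has a representation of width $k$:
\begin{enumerate}[\rm(i)]
\item any set $C$ with $\inte\epi(\rho f)\subset C\subset\epi f$, and in particular $\epi f$;
\item any convex set whose closure is $\epi f^*$;
\item the set $B_f:=\{(x,u)\in\R^{n+1}: f(x)+u^2\le u\}$.
\end{enumerate}
The polynomial $f$ does not depend on the o-minimal structure.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the closure in $C[0,2]$ of the finite sums of nonnegative members of $\mathcal E_{k+1}$. By Corollary \ref{contact} and Lemma \ref{expsum}, some profile $\ell(r)=L(e^{-ar}\circ\one)$ lies outside $\mathcal S$. Let $P$ be the corresponding form. By \eqref{lagr} and $P\ge0$, after adding a small positive constant to $L$ we may assume that $\ell\notin\mathcal S$ and
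\[
L\ge\lambda(1-P)+\alpha,\qquad\text{with }\lambda,\alpha>0 .
\]
Put $f:=P^q$ and $\lambda':=\lambda/q$, and let $M$ be the weighted degree of $f$. Since $1-f\le q(1-P)$, the affine function
\[
\Lambda(x,u):=L(x)-\lambda'+\lambda'u
\]
is at least $\alpha$ on $\epi f$. Let $F(t):=\Lambda(t\circ\one,t^M)$. Then $|F(e^{-ar})-\ell(r)|\le\lambda'$ for $0\le r\le2$. We fix $q$ so large that
\begin{equation}
\label{bad}
\rho f(\one)<1\qquad\text{and}\qquad \big(r\mapsto F(e^{-ar})\big)\notin\mathcal S .
\end{equation}
For $t,s>0$ define
\[
x(t):=(t\circ\one,\,t^M),\qquad \Lambda_s(x,u):=s^M\Lambda(s^{-1}\circ x,\,s^{-M}u).
\]
Then $\Lambda_s\ge\alpha s^M$ on $\epi f$, and $\Lambda_s(x(t))=s^MF(t/s)$.

A set as in (i) or (iii) lies in $\epi f$. By the first condition in \eqref{bad}, it contains $x(t)$ for all small $t>0$. If it had a representation of width $k$, then Lemma \ref{factor} would contradict the second condition in \eqref{bad}.

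For (ii) we exchange the roles of points and functionals. The form $f$ dominates a positive multiple of $\sum_jx_j^{M/\omega_j}$, where all exponents are even. So $f^*$ is finite and continuous. Write $\Lambda_s(x,u)=\lambda'(u-b_s^Tx+\beta_s)$. Then $\beta_s>f^*(b_s)$. So $(b_s,\beta_s)$ is interior to $\epi f^*$, and belongs to every convex set $C$ with that closure. The affine functions
\[
(b,\beta)\mapsto\lambda'\big(t^M-b^T(t\circ\one)+\beta\big)
\]
are nonnegative on $\epi f^*$. Their value at $(b_s,\beta_s)$ is $s^MF(t/s)=t^M\widetilde F(s/t)$, where $\widetilde F(u):=u^MF(1/u)$. If $C$ had a representation of width $k$, then by Lemma \ref{factor} the function $e^{-aMr}F(e^{ar})$ would be a finite sum of nonnegative members of $\mathcal E_{k+1}$. Multiplying by $e^{aMr}$ and reflecting, we again contradict \eqref{bad}.
\end{proof}


\section{Applications to Minimax Duality \& Smooth Convex Bodies}
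\label{SEC5}

A single program always has a trivial exact dual, namely its optimal value. A lower bound must therefore concern the way in which a dual depends on the data. We vary only the linear part of the objective. For a SOS-convex polynomial $f$ and $b\in\R^n$, let $(P_b)$ be the program $(P)$ with $r=m=1$, $p_1(x)=f(x)-b^Tx$ and $g_1=-1$. Its dual $(D)$ reduces to
\[
(D_b)\qquad \sup\{\mu:\ f-b^Tx-\mu\in\Sigma^2_d\}.
\]
This dual is exact for all $b$ by \cite{JV}, and its constraint is affine in $(b,\mu)$.

\begin{theorem}[Duality gaps for cones of bounded dimension]
\label{gap}
For every $k$ there is a SOS-convex polynomial $f$ with the following property. Let $K_1,\ldots,K_N\subset\R^k$ be tame convex sets, let $\mathcal A_1,\ldots,\mathcal A_N$ be affine maps, and consider
\[
(D'_b)\qquad \sup_{\mu,\,y}\{\mu:\ \mathcal A_i(b,\mu,y)\in K_i,\ i=1,\ldots,N\}.
\]
If $\sup(D'_b)\le\inf(P_b)$ for all $b$, then the inequality is strict for some $b$.
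\end{theorem}

\begin{proof}
Take $f$ from Theorem \ref{main}. We have $\inf(P_b)=-f^*(b)$. If there were never a gap, then the convex set
\[
\{(b,\beta):\ \exists\,(\mu,y),\ \ \beta+\mu\ge0,\ \ \mathcal A_i(b,\mu,y)\in K_i,\ i=1,\ldots,N\}
\]
would have closure $\epi f^*$. This contradicts Theorem \ref{main}(ii).
\end{proof}

The sets $K_i$, their number and the maps $\mathcal A_i$ may depend on $f$ in any way. So no reformulation by second-order cones, exponential cones, power cones and matrix inequalities of a fixed order can replace $(D)$ for all SOS-convex data.

The \emph{semidefinite extension degree} of a set is the least $b$ such that the set is a projection of the solution set of finitely many linear matrix inequalities of order $b$ \cite{Averkov}.

\begin{corollary}[Block size for smooth convex bodies]
\label{blocks}
For every $b$ there is a compact strictly convex body, with nonsingular algebraic boundary and defined by one SOS-convex inequality, whose semidefinite extension degree is finite and larger than $b$.
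\end{corollary}

\begin{proof}
Take $B_f$ from Theorem \ref{main}, with $k=b(b+1)/2$. Its extension degree exceeds $b$. The polynomial $f(x)+u^2-u$ is SOS-convex and coercive, and it is negative at $(0,1/2)$. So $B_f$ is a compact convex body, and the gradient does not vanish on its boundary. If the boundary contained a segment, then the polynomial would vanish on a whole line, contrary to compactness. Finally, a compact set with nonempty interior that is defined by SOS-convex inequalities is semidefinite representable \cite{HN}.
\end{proof}

\begin{remark}[Convex functions of few variables]
Start with all tame convex functions of at most $k-1$ variables. Apply finitely many of the following operations: nonnegative linear combinations, maxima, affine substitutions, substitution of convex functions into nondecreasing arguments, and partial minimization with attained minimum. The usual epigraph formulations show that every function obtained in this way has an epigraph with a representation of width $k$. By Theorem \ref{main}(i), none of these functions lies between $f$ and $\rho f$. By contrast, every polynomial is a sum of univariate polynomials in linear forms, if the summands are not required to be convex.
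\end{remark}

\begin{remark}[Size of the examples]
The construction takes several limits at each step, and we have not extracted bounds for the degree of $f$ or for its number of variables. Theorem \ref{main} shows that the necessary block size is unbounded. It does not determine how fast that size grows with $n$ and $d$.
\end{remark}


\section*{Appendix: SOS-convexity of Large Powers}

We prove Lemma \ref{powers}. The use of the ring of fractions of degree zero follows Scheiderer's treatment of powers of positive forms \cite{SchProj}. The additional difficulty here is that the Hessian may degenerate where $v_0=0$.

Let $M:=2\kappa N$, and let $\mathcal R$ be the ring of fractions $R/P^j$, where $R$ is a weighted form of degree $jM$. It is the coordinate ring of the affine open set $\{P\ne0\}$ in weighted projective space, so it is finitely generated. A real point of this variety is the orbit of a complex vector $v\neq0$ with $\bar v=\zeta\circ v$ for some $\zeta\in\C$. Then $|\zeta|=1$, and $\zeta^{1/2}\circ v$ is real. So all real points are represented in the compact set $X:=\{v\in\R^{n+1}:P(v)=1\}$. By Schm\"udgen's theorem \cite{Schm}, every element of $\mathcal R$ that is strictly positive on $X$ is a sum of squares in $\mathcal R$.

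We need the standard matrix form of this statement:
\begin{equation}
\label{matrixpos}
\text{a symmetric matrix $G$ over $\mathcal R$ with $G\succ0$ on $X$ equals $H^TH$, with $H$ over $\mathcal R$.}
\end{equation}
To see it, choose $\epsilon>0$ with $G\succ\epsilon I$ on $X$, and approximate $(G-\epsilon I)^{1/2}$ by a matrix $H_0$ over $\mathcal R$, using the Stone--Weierstrass theorem on the real points of $\mathcal R$. Then $G=H_0^TH_0+\epsilon I+E$, where $|E_{ij}|<\eta$ on $X$ and $\eta$ is as small as we like. The matrix $\epsilon I+E$ is a combination of the matrices $(e_i\pm e_j)(e_i\pm e_j)^T$, for $i<j$, with coefficients $(\eta\pm E_{ij})/2$, and of the matrices $e_ie_i^T$, with coefficients close to $\epsilon$. All these coefficients are strictly positive on $X$, so they are sums of squares in $\mathcal R$.

\begin{proof}[Proof of Lemma \ref{powers}]
Put $m_l:=v_l^{(N-1)\kappa/\omega_l}$ for $0\le l\le n$. By \eqref{regular} and Lemma \ref{sos}, $Q^{N-1}-\beta^{N-1}\sum_lm_l^2$ is a sum of squares. So \eqref{powerhess} and \eqref{lowerhess} give
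\[
\nabla^2(Q^N)=V_0^TV_0+c_1\sum_lm_l^2U^2,
\]
with $c_1>0$ and a polynomial matrix $V_0$. Let $V$ be the matrix obtained by stacking $V_0,m_0U,\ldots,m_nU$. The entries in column $j$ of $V$ are weighted forms of degree $M/2-\omega_j$. For $V_0$ this holds because their squares add up to a weighted form of degree $M-2\omega_j$.

Next, $\nabla^2(v_0^{2\kappa+4}S)=UG_1U$, where the entries of $G_1$ are weighted forms of degree $M-2\kappa$ that are divisible by $v_0$. For large $e$, each monomial of $P^e$ is divisible by some $m_l$. So $P^e=\sum_lm_lh_l$, with weighted forms $h_l$ of degree $eM-(N-1)\kappa$. It follows that
\[
\nabla^2P=V^TG_0V,\qquad G_0:=\begin{pmatrix}I&0\\0&c_1I+\big(h_lh_{l'}G_1/P^{2e}\big)_{l,l'}\end{pmatrix}.
\]
The entries of $G_0$ lie in $\mathcal R$, and $G_0\succ0$ at the points of $X$ with $v_0=0$.

One block of $V$ is $m_0U=\diag(v_0^{M/2-\omega_j})$. Let $J$ be the matrix that selects this block and multiplies it by $\diag(v_0^{M/2+\omega_j})/P$. Then $JV=(v_0^M/P)I$. The matrix
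\[
W:=(v_0^M/P)I-VJ
\]
has entries in $\mathcal R$ and satisfies $WV=0$. At a point of $X$ with $v_0\ne0$, the kernel of $W$ lies in the range of $V$. On that range $G_0$ is positive definite, since $\nabla^2P\succ0$. So $G_0$ is positive definite on $\ker W$ at every point of $X$. By compactness, $G:=G_0+CW^TW\succ0$ on $X$ for large $C$. We have $\nabla^2P=V^TGV$. By \eqref{matrixpos}, $P^{2i}\nabla^2P$ is a SOS-matrix for all large $i$.

We treat $P$ itself in the same way. Let $\mathbf m$ be the vector with entries $v_l^{M/(2\omega_l)}$, and write $P^e=\mathbf m^T\mathbf h$ for some large $e$, where the entries of $\mathbf h$ are weighted forms of degree $eM-M/2$. For small $\epsilon>0$,
\[
P=\mathbf m^T\Big(\epsilon I+\frac{P-\epsilon\,\mathbf m^T\mathbf m}{P^{2e}}\,\mathbf h\mathbf h^T\Big)\mathbf m ,
\]
and the matrix in parentheses has entries in $\mathcal R$ and is positive definite on $X$. By \eqref{matrixpos}, $P^{2i-1}$ is a sum of squares for all large $i$. Formula \eqref{powerhess} now shows that $P^{2i+1}$ is SOS-convex for all large $i$.
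\end{proof}


\end{document}
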